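\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath,booktabs}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Always}{\square}
\newcommand{\Eventually}{\lozenge}
\newcommand{\hgt}{\mathsf{ht}}
\newcommand{\Poss}{\mathsf{Poss}}
\newcommand{\Stall}{\mathsf{Stall}}
\newcommand{\nxt}{\mathsf{next}}

\begin{document}

\title{Synthesis of Coordination Programs for Identical Agents: A Dichotomy for Presburger Goals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies when symmetry removes the exponential cost of synthesizing a coordinator for $n$ identical finite-state CSP agents. The agent and the specification are fixed, and $n$ is the input. Agents may be non-deterministic and have hidden actions, and they communicate only with the coordinator. A specification combines a \emph{protocol}, which is a safety or recurrence property required of each agent, with a \emph{goal}, which constrains how many agents have each of finitely many $\omega$-regular behaviors.

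For Presburger goals over public actions we prove a decidable dichotomy. If the parity index of the goal stays bounded as $n$ grows, synthesis takes time polynomial in $n$, for every agent and protocol. Otherwise there are an agent and a safety protocol for which it requires exponential time, unconditionally. One strong fairness requirement per agent is already exponential, although symmetry reduction handles it in model checking. Among goals that require one $\omega$-regular property of all agents and may mention hidden actions, those that are always polynomial are exactly the recurrence properties. If the agents may also share a hidden device, the worst case is doubly exponential, even for safety and deadlock freedom.
\end{abstract}

\keywords{coordination, synthesis, symmetry reduction, temporal logic}
\maketitle

\section{Introduction}

Many coordination tasks involve a large number of interchangeable parts, such as the clients of an arbiter or the robots in a warehouse. Bansal, Namjoshi and Sa'ar~\cite{BNS} showed how to synthesize a central coordinator when the agents are CSP processes with non-determinism and hidden actions. Their method first composes the agents into one process, of size exponential in their number, and their prototype does not get past four clients of an arbiter. They observe that this environment is fully symmetric, and ask for synthesis algorithms that exploit symmetry and modularity.

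There is good reason to expect such algorithms. Up to renaming, a state of $n$ identical agents is a vector of counts, and there are polynomially many of these. In model checking, an annotated quotient suffices even under strong fairness for each process~\cite{ES97,GS99}. In games, the quotient suffices when the winning condition can be read off it~\cite{MV14,EP26}. Typical requirements, however, concern individuals. The counts do not show whether the agent now being served is the one that has been waiting.

We consider the following problem. Fix an agent template $P$ and a symmetric specification. Given $n$, construct a coordinator, if one exists, for $n$ copies of $P$ that communicate only with the coordinator. The specification has two parts. The \emph{protocol} is a recurrence property (safety is a special case) that relates each agent's actions to the public actions of the others. Mutual exclusion is an example. The \emph{goal} requires every agent to keep acting, sorts the agents into finitely many $\omega$-regular classes, and places a polynomial-time constraint on the class sizes. It is \emph{observable} if it mentions only public actions.

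For an observable goal, the worst-case cost of synthesis is governed by its \emph{alternation} $m(n)$. Up to an additive constant, this is the number of priorities that a deterministic parity automaton needs in order to recognize the goal for $n$ agents. We prove two bounds.
\begin{itemize}
\item For every template and protocol, synthesis takes time $(n+1)^{(m(n)+2)^{O(1)}}$, and never more than $2^{O(n\log n)}$ (Theorem~\ref{thm:upper}).
\item Every set of sizes decidable in time $(n+1)^{O(1)}2^{O(m(n))}$ is the set of realizable sizes for some template and safety protocol, apart from sizes at which the goal is unsatisfiable (Theorem~\ref{thm:lower}).
\end{itemize}

If the constraint is definable in Presburger arithmetic, then $m(n)$ is either bounded or linear along an arithmetic progression, and one can decide which. This gives our main result, a dichotomy between polynomial and exponential time for observable Presburger goals (Theorem~\ref{thm:dichotomy}). The class includes first-order quantification over agents, quorums, and assume-guarantee combinations of per-agent LTL formulas. The lower bound needs no complexity assumption and applies to every algorithm. Table~\ref{tab:goals} gives examples.

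Hidden actions move the boundary. If the goal requires one property of all agents, and that property may mention hidden actions, then synthesis is always polynomial if, and only if, it is a recurrence property (Theorem~\ref{thm:hidden}). The arbiter of~\cite{BNS} is on the polynomial side. If the agents may also interact with one shared hidden device, the worst case becomes doubly exponential (Theorem~\ref{thm:device}).

The main technical step is the lower bound. A symmetric game has polynomially many positions up to renaming, so it seems to hold only $O(\log n)$ bits. We show that a goal of alternation $m$ lets either player hold the other to a consistent naming of $m$ groups of agents. Neither the agents nor the protocol store this naming. It is enforced by the winning condition, and it turns the population into an addressable memory.

\begin{table}[t]
\caption{Worst-case time, over templates and protocols, for agents without a shared device. Actions are public except in the last row.}
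\label{tab:goals}
\begin{tabular}{lll}
\toprule
Goal & Alternation & Time in $n$\\
\midrule
$\forall i.\ \Always(r_i\to\Eventually g_i)$ & $\le 1$ & polynomial\\
At least $2n/3$ agents satisfy $\Always\Eventually g_i$ & $\le 1$ & polynomial\\
$(\forall i.\ \Always\Eventually r_i)\to(\forall i.\ \Always\Eventually g_i)$ & $\le 2$ & polynomial\\
$\forall i.\ (\Always\Eventually r_i\to\Always\Eventually g_i)$ & $\ge 2n$ & exponential\\
Equally many agents satisfy $\Always\Eventually r_i$ and $\Always\Eventually g_i$ & $\ge 2n$ & exponential\\
$\forall i.\ \Eventually\Always\neg b_i$ & $\le 1$ & polynomial\\
$\forall i.\ \Eventually\Always\neg b_i$, with $b$ hidden & & exponential\\
\bottomrule
\end{tabular}
\end{table}

\section{Illustrative Examples}

Three examples show where the boundary comes from. They are informal, and the proofs do not depend on them.

\paragraph{Example 1: Counts suffice.}
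Suppose that every agent must perform $g$ infinitely often. Give each agent a flag, raise it on $g$, and lower all flags once all are raised. The goal holds exactly when the flags are lowered infinitely often. This rule treats the agents alike, so it is enough to count the agents with each local state and flag.

\paragraph{Example 2: Fairness supplies names.}
Let the goal be $\forall i.(\Always\Eventually r_i\to\Always\Eventually g_i)$. The coordinator repeatedly lists the agents, in any order. The environment may object to an agent $x$. Then $x$ performs $g$, and every agent listed after $x$ performs $r$.

The coordinator can survive any number of objections. It lists the agents in the order of a queue, and moves $x$ to the back after an objection to $x$. Each $r$ moves an agent forward, so no agent performs $n$ of them without a $g$.

The environment, for its part, can fix the order $1,\dots,n$ and object whenever an agent is listed before a smaller one. Suppose that this happens infinitely often, and let $x$ be the least agent objected to infinitely often. Some smaller agent performs $r$ infinitely often and $g$ finitely often, so the goal fails.

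Thus either player can safely insist that the order stay the same between objections. Agents that are visited in a fixed order form a tape of length $n$.

\paragraph{Example 3: Hiding creates fairness.}
Suppose that an agent secretly guesses, once, that it has performed its last $g$. Until the guess is refuted, it follows each $r$ by a hidden action $b$. To guarantee $\Eventually\Always\neg b$ for all guesses, the coordinator must guarantee $\Always\Eventually r\to\Always\Eventually g$. The running specification of~\cite{BNS} therefore contains Example~2.

\section{Background}

We write $[n]=\{1,\dots,n\}$, with $n\ge1$. The \emph{count vector} of a tuple over a finite set records how often each element occurs.

\subsection{Processes and Coordinators}

We use the model of~\cite{BNS}. A process $P=(S,\iota,\Sigma,\Gamma,\delta)$ is a finite, possibly non-deterministic, transition system with public actions $\Sigma$ and private actions $\Gamma$. A \emph{coordinator} $M$ for an environment process $E$ maps each finite sequence of public actions to an \emph{offer}, which is a set of public actions. This is the deterministic form of coordinator used in~\cite[Sections 4 and 5]{BNS}. In $E\parallel M$, private actions occur freely, and a public action can occur only if it is offered.

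A computation is \emph{admissible} if it is finite and maximal, or if it is infinite and fair. It is fair if it contains infinitely many public actions, or if from some point on no offered action is enabled.

\subsection{Automata and Loops}

All states of our deterministic automata are reachable. A \emph{loop} is the set of states of a closed walk of positive length. The loop of an infinite word is the set of states that its run visits infinitely often. For finitely many $\omega$-regular languages, there is a deterministic automaton in which the loop of a word determines its membership in each of them~\cite{McN66}.

A \emph{recurrence property} is a language accepted by a deterministic B\"uchi automaton. These languages are closed under intersection and include the $\omega$-regular safety properties. By Landweber's theorem~\cite{Lan69}, a language given by accepting loops is a recurrence property if, and only if, every loop that contains an accepting loop is accepting.

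\subsection{Games, Machines and Arithmetic}

We use three further results.
\begin{enumerate}
\item[(F1)] A parity game of size $N$ with $d$ priorities can be solved, with positional winning strategies, in time polynomial in $N+2^d$~\cite{CJKLS}. For us, the coordinator wins if the largest priority seen infinitely often is even.
\item[(F2)] For $s(n)\ge\log n$, alternating space $O(s(n))$ equals deterministic time $2^{O(s(n))}$~\cite{CKS}. On a tape with end markers, a clock makes every branch halt.
\item[(F3)] Every Presburger-definable subset of $\N^k$ is effectively a finite union of \emph{linear sets} $b+\N v_1+\dots+\N v_t$, where $b,v_1,\dots,v_t\in\N^k$~\cite{GS66}.
\end{enumerate}

\section{Problem Formulation}

\subsubsection*{Specifications}

Fix a template $P$. The environment $E_n$ interleaves $n$ copies of $P$. Copy $i$ performs the action $a$ as $a.i$. The \emph{view} of agent $i$ in a computation is a word over $\Sigma\cup\Gamma\cup\bar\Sigma$. It records its own action $a.i$ as $a$, records a public action $a.j$ of another agent as $\bar a$, and omits the private actions of other agents.

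A \emph{counting specification} $\Phi$ partitions the finite and infinite views into finitely many classes. Each class is the union of a regular and an $\omega$-regular language. It also gives a predicate $f$ on count vectors of classes, decidable in time polynomial in the sum of the counts. A computation satisfies $\Phi$ if $f$ holds of the classes of its $n$ views. In particular, $f$ can rule out deadlock by excluding finite views.

\begin{definition}[Symmetric Coordination Synthesis]
Fix $P$ and $\Phi$. Given $n$, decide whether there is a coordinator $M$ such that every admissible computation of $E_n\parallel M$ satisfies $\Phi$, and construct one if so. In that case the size $n$ is \emph{realizable}.
\end{definition}

All constants in our time bounds may depend on $P$ and $\Phi$. The coordinator is output as a finite-state program, not as an explicit state graph.

\subsubsection*{Protocols and goals}

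A \emph{protocol} $\chi$ is a recurrence property of views. It is satisfied if every view is infinite and belongs to $\chi$. A \emph{safety protocol} is an LTL-definable safety property that ignores private actions.

A \emph{goal} $\Theta$ consists of an alphabet $K$, a partition of $K^\omega$ into finitely many $\omega$-regular classes, and a predicate $f$ as above. It applies to templates with $K\subseteq\Sigma\cup\Gamma$. It is satisfied if each agent performs infinitely many actions from $K$, and $f$ holds of the classes of these $n$ sequences. The goal is \emph{observable} if $K\subseteq\Sigma$, and \emph{Presburger} if $f$ is Presburger-definable. A protocol and a goal together form a counting specification $\chi\wedge\Theta$.

\subsubsection*{Alternation}

Fix a complete deterministic automaton $D$ over $K$ in which the loop of a word determines its class. A \emph{profile} is an $n$-tuple $\alpha$ of loops. Profiles are ordered by componentwise inclusion. The \emph{verdict} of a profile is accepting if $f$ holds of its classes, and rejecting otherwise. The goal is \emph{satisfiable at $n$} if some profile is accepting.

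\begin{definition}[Alternation]
A chain $\alpha_0>\alpha_1>\dots>\alpha_h$ is \emph{alternating} if neighbors have opposite verdicts. The height $\hgt(\alpha)$ is the largest $h$ for such a chain with $\alpha_0=\alpha$. The \emph{alternation} $m(n)$ is the largest height of a profile of $n$ agents.
\end{definition}

If $\beta<\alpha$ then $\hgt(\beta)\le\hgt(\alpha)$, and the inequality is strict if the verdicts differ. Also, $m(n)\le n|D|$. These chains correspond to Wagner's chains~\cite{Wag79} for the goal, read as a language over $K^n$. Hence $m(n)$ does not depend on $D$, and is within an additive constant of the parity index of that language. The proofs use only the definition.

\section{Local Observers and Symmetric Synthesis}
\label{sec:upper}

The algorithm has three steps.
\begin{enumerate}
\item We eliminate hidden actions one agent at a time, which gives a game of perfect information on $n$ copies of a fixed automaton.
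\item We turn its winning condition into a parity condition without distinguishing any agent.
\item We solve the parity game on count vectors.
\end{enumerate}
These steps apply to any counting specification.

\subsection{Eliminating Hidden Actions}

Let $u$ be a word over $\Sigma\cup\bar\Sigma$. A view is \emph{compatible} with $u$ if erasing $\Gamma$ from it gives $u$, and erasing $\bar\Sigma$ gives the trace of a computation of $P$. Call $u$ \emph{feasible} if it has a compatible view.

For infinite $u$, let $\Poss(u)$ be the set of classes of compatible views. For finite $u$ and $L\subseteq\Sigma$, let $\Stall(u,L)$ be the set of pairs (class, mode) arising from compatible views whose computation of $P$ has one of the following modes.
\begin{itemize}
\item \emph{Stuck}: it ends in a state that enables no action of $L\cup\Gamma$.
\item \emph{Paused}: it ends in a state that enables no action of $L$.
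\item \emph{Divergent}: it is infinite, and eventually its states enable no action of $L$.
\end{itemize}

\begin{lemma}\label{lem:observer}
There is a partial deterministic finite automaton $O$, called an \emph{observer}, that has a run exactly on the feasible words. Its state after a finite $u$ determines every $\Stall(u,L)$. Its loop on an infinite $u$ determines $\Poss(u)$.
\end{lemma}

\begin{proof}
Take the product of $P$ with an automaton for a class, let $P$ idle on $\bar\Sigma$, and erase $\Gamma$. This shows that the infinite words with a given class in $\Poss(u)$ form an $\omega$-regular language. In the same product, make a state final if a private continuation from it produces a given class and mode for $L$. This shows that each condition on $\Stall(u,L)$ is regular.

Determinize these finitely many automata, and take their product with the subset automaton for feasibility, omitting the empty subset. By K\"onig's lemma, an infinite word is feasible if all its prefixes are.
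\end{proof}

The game $\mathcal G_n$ is played on tuples $(o_1,\dots,o_n)$ of observer states. The coordinator chooses a \emph{safe} offer $(L_1,\dots,L_n)$. An offer is safe if $f$ holds for every choice of one pair from each agent's $\Stall$ set in which all modes are stuck or some mode is divergent. The environment then chooses an agent $i$ and an action $a\in L_i$ that can be read at $o_i$. Observer $i$ reads $a$, and the others read $\bar a$. A player who cannot move loses.

An infinite play determines a profile of loops of $O$. This profile is accepting, and the coordinator wins, if $f$ holds for every choice of one class from each agent's $\Poss$ set.

\begin{lemma}\label{lem:game}
The size $n$ is realizable if, and only if, the coordinator wins $\mathcal G_n$. Every winning strategy is a solution.
\end{lemma}

\begin{proof}
Fix a coordinator and a public trace $w$ consistent with its offers. Let $u_i$ be agent $i$'s view of $w$. Any $n$ local computations with views compatible with $u_1,\dots,u_n$ can be merged into one computation with these views. In each gap between public actions, we concatenate the agents' private actions. If $w$ is finite, we interleave the remaining private actions round-robin. Conversely, every computation with public trace $w$ splits into such local computations.

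So $w$ occurs exactly when every $u_i$ is feasible. If $w$ is infinite, all its computations are admissible, and their classes range over the product of the sets $\Poss(u_i)$. If $w$ is finite, a finite computation is maximal exactly when all agents are stuck. An infinite one is fair exactly when some agents are divergent and the rest are paused. Thus the coordinator is a solution exactly when all its reachable offers are safe and all its infinite plays are won.
\end{proof}

\subsection{A Symmetric Parity Condition}

Let $\hat m(n)$ be the largest height of a profile of $O$, and let $d=\hat m(n)+1$. Define the \emph{rank} $\rho(\alpha)$ of a profile by induction. It is the least natural number that is at least $\rho(\beta)$ for all $\beta<\alpha$, and that is even exactly when $\alpha$ is accepting. The rank exceeds the largest lower rank only at a change of verdict, and then by one. By induction, $\rho(\alpha)\le\hgt(\alpha)+1\le d$.

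For an arbitrary $n$-tuple $C$ of sets of states, let $\rho(C)$ be the largest rank of a profile $\alpha\le C$, or $0$ if there is none. This extends $\rho$ to a monotone function that is invariant under permutations of the agents.

We add tuples of sets $C^1,\dots,C^d$ to the game, all initially empty. After each move of the environment, we do the following.
\begin{enumerate}
\item Add $o_i$ to $C^k(i)$, for all $i$ and $k$.
\item Output as priority the largest $p\in[d]$ with $\rho(C^p)\ge p$, or $p=0$ if there is none.
\item Empty all sets in $C^1,\dots,C^p$.
\end{enumerate}

\begin{lemma}\label{lem:parity}
On an infinite play with profile $\gamma$, the largest priority output infinitely often is $\rho(\gamma)$.
\end{lemma}

\begin{proof}
If $p\ge1$ is output infinitely often, then $C^p$ is emptied infinitely often. So eventually $C^p\le\gamma$ always holds, and $p\le\rho(\gamma)$ by monotonicity.

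Now let $r=\rho(\gamma)\ge1$, and suppose that eventually all priorities are below $r$. From then on $C^r$ is never emptied, so eventually $C^r\ge\gamma$. This forces a priority of at least $r$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:general}
For a fixed template, counting specification and observer, synthesis can be done in time $(n+1)^{(\hat m(n)+2)^{O(1)}}$. It can also be done in time $2^{O(n\log n)}$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:game} and~\ref{lem:parity}, it suffices to solve the parity game. The updates preserve $C^1(i)\subseteq\dots\subseteq C^d(i)$. Such a sequence is determined by the first set, if any, that contains each observer state. So an agent has at most $z=|O|(d+1)^{|O|}$ local states.

Permutations of the agents preserve moves and priorities. Mapping each position to its count vector is therefore a bisimulation, and winning strategies lift from the quotient. Including pending offers, the quotient has size $(n+1)^{O(z)}$.

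It remains to construct the quotient. To find the verdict of a profile, enumerate the count vectors of pairs (loop, class). Safety of offers is decided in the same way. To compare tuples of sets up to permutation, enumerate the count vectors of pairs of sets. Each enumeration has polynomial length, so heights and ranks are computable in polynomial time by dynamic programming. Now (F1) gives the first bound.

Since $d=O(n)$, the game without the quotient has size $2^{O(n\log n)}$. Applying (F1) to it gives the second bound.
\end{proof}

When $\hat m$ is bounded, the resulting coordinator keeps a constant-size record for each agent. It chooses its offers and resets from a polynomial-size table indexed by the counts of these records.

\subsection{Protocols Add One Alternation}

\begin{lemma}\label{lem:sound}
Suppose that the views outside a recurrence property $\chi'$ form one class, called \emph{bad}. Call a loop of $O$ \emph{sound} if its $\Poss$ set omits this class. Then every loop that contains a sound loop is sound.
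\end{lemma}

\begin{proof}
Let $X\subseteq Y$ be loops, with $Y$ unsound. Choose a word $u$ leading to a state of $X$, and closed walks $x,y$ at that state that visit exactly $X,Y$. The word $u\,yx\,yx^2\,yx^3\cdots$ has loop $Y$, so it has a bad compatible view.

Consider the joint run on this view of $P$ and a deterministic B\"uchi automaton for $\chi'$. It eventually avoids accepting states. In a sufficiently late factor $x^j$, the same joint state occurs at the ends of two copies of $x$. Repeating the segment between them forever gives a bad view compatible with a word ending in $x^\omega$. That word has loop $X$, so $X$ is unsound.
\end{proof}

\begin{theorem}\label{thm:upper}
For a fixed template, protocol, and observable goal of alternation $m(n)$, synthesis can be done in time $(n+1)^{(m(n)+2)^{O(1)}}$, and also in time $2^{O(n\log n)}$.
\end{theorem}

\begin{proof}
Let $\chi'$ be the protocol together with the requirement that the agent perform infinitely many actions from $K$. This is a recurrence property. Put the views outside $\chi'$ in the bad class, and classify the others as the goal does. Include in $O$ a copy of $D$ that moves only on $K$.

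A profile of $O$ is accepting exactly when all its loops are sound and its projection to $D$ is accepting. By Lemma~\ref{lem:sound}, the profiles with an unsound loop form a final segment of any descending chain. They are all rejecting, so an alternating chain has at most one of them. Its other members project to an alternating chain of $D$. Hence $\hat m(n)\le m(n)+1$, and Theorem~\ref{thm:general} applies.
\end{proof}

\section{Hardness of Symmetric Coordination}
\label{sec:lower}

Fix an observable goal $\Theta$ and its automaton $D$. We first describe programs that a template and a safety protocol can run. We then use the goal to give such a program $m(n)$ addressable cells.

\subsection{Sweep Programs}

A \emph{sweep program} has a finite control and the same finite memory at every agent. All agents start with the same memory value. It runs in an infinite sequence of \emph{sweeps}. In a sweep, the coordinator selects every agent once, in an order of its choice.

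When an agent is selected, the environment chooses a value $e$ and then the coordinator chooses a value $c$, both from a fixed finite set. A fixed table maps the control $h$, the agent's memory $q$, and $e,c$ to a triple $(h',q',w)$. This gives the new control, the new memory, and a word $w\in K^*$ that the agent emits. Another table updates the control at the end of each sweep. Both players see everything. The coordinator wins if the control value $\mathsf{lose}$ never occurs and the emitted sequences satisfy $\Theta$.

\begin{lemma}\label{lem:sweep}
For every sweep program, there are a template without private actions and a safety protocol $\chi$ such that $n$ is realizable for $\chi\wedge\Theta$ exactly when the coordinator wins the program with $n$ agents.
\end{lemma}

\begin{proof}
The template has a ready state for each memory value $q$. On the action $\mathsf{sel}$ it moves non-deterministically to a state $(q,e)$. There it enables $\mathsf{step}(h,e,c,h')$ for all $h,c$, where $(h',q',w)$ is the table entry. It then performs the letters of $w$ and the action $\mathsf{done}$, and enters the ready state $q'$. Ready states have self-loops $\mathsf{tick}(h,h')$ for the entries of the second table. The protocol imposes three rules on each view, all of them LTL safety properties.
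\begin{enumerate}
\item No other agent acts between this agent's $\mathsf{sel}$ and its next $\mathsf{done}$.
\item This agent's $\mathsf{sel}$ actions alternate with ticks, performed by any agent, starting with $\mathsf{sel}$.
\item Every step or tick, by any agent, starts from the control value in which the previous one ended. The first starts from the initial value, and none ends in $\mathsf{lose}$.
\end{enumerate}
The infinite traces that obey these rules describe exactly the plays that avoid $\mathsf{lose}$.

Given a winning strategy, the coordinator offers one action at a time, except after $\mathsf{sel}$. There it offers the strategy's response to each possible $e$. This coordinator is a solution.

Conversely, take a solution. There are no private actions, so every maximal computation is admissible. Hence every finite computation can be extended, and every extension obeys the rules. To play the program, follow any one computation, resolving each $\mathsf{sel}$ according to the environment's choice of $e$. The resulting play satisfies $\Theta$.
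\end{proof}

We regard an agent's memory as a fixed number of finite registers. Sweep programs can perform the following operations.

\paragraph{Choices.}
In one sweep, either player can write a value of its choice into a register of each agent. Either player can also choose a value for the control.

\paragraph{Counters.}
A one-bit register at each agent holds a counter with values $0,\dots,n$, namely the number of bits set. One sweep can clear it, test it for $0$ or $n$, or change it by one by flipping the first suitable bit. The result does not depend on the order of the sweep. As usual, a fixed number of such counters simulates a work tape of $O(\log(n+1))$ bits.

\paragraph{Tests.}
A player can be required to prove a polynomial-time predicate of the counts of register values. The program copies these counts to counters. It then runs the alternating logarithmic-space machine for the predicate given by (F2), with the prover making the existential choices. The test always terminates. The prover can force success if the predicate is true, and the other player can force failure if it is false.

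\subsection{Addressing through the Goal}

A profile \emph{favors} the coordinator if it is accepting, and the environment otherwise. Given \emph{base states} $s_1,\dots,s_n$ of $D$, call a profile $\alpha$ \emph{based} if $s_i\in\alpha(i)$ for all $i$. Write $\hgt_s(\alpha)$ for its height among based profiles. A \emph{child} of a based profile $\alpha$ is a profile $\beta$ such that
\begin{itemize}
\item $\beta$ is maximal among the based profiles below $\alpha$ whose verdict is opposite to that of $\alpha$, and
\item $\hgt_s(\beta)=\hgt_s(\alpha)-1$.
\end{itemize}
Whether $\beta$ is a child of $\alpha$ depends only on the counts of the triples $(s_i,\alpha(i),\beta(i))$. By the enumerations in the proof of Theorem~\ref{thm:general}, this relation, $\hgt_s$ and $m(n)$ are computable in time polynomial in $n$.

\begin{lemma}\label{lem:child}
Every based profile $\alpha$ with $\hgt_s(\alpha)>0$ has a child. If $\beta,\beta'$ are distinct children of $\alpha$, and $\gamma$ is a profile with $\beta,\beta'\le\gamma\le\alpha$, then $\gamma$ has the verdict of $\alpha$.
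\end{lemma}

\begin{proof}
Take the second member of a longest based alternating chain from $\alpha$. Enlarge it to a maximal profile below $\alpha$ with the same verdict as that member. Its height does not decrease, and stays below that of $\alpha$, so it is a child.

If $\gamma$ had the opposite verdict to $\alpha$, maximality would give $\beta=\gamma=\beta'$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\Theta$ be an observable goal of alternation $m(n)$. Let $T$ be a set of positive integers decidable in time $(n+1)^{O(1)}2^{O(m(n))}$. There are a template without private actions and a safety protocol for which $n$ is realizable if, and only if, $n\in T$ and $\Theta$ is satisfiable at $n$.
\end{theorem}

\begin{proof}
Write $m=m(n)$. By (F2), an alternating machine decides $T$ on input $1^n$, halts on every branch, and uses $m$ tape cells plus logarithmically many more. Counters hold the latter cells and all head positions. The coordinator makes the existential choices, and the environment makes the universal ones. By Lemma~\ref{lem:sweep}, it suffices to give a sweep program that simulates this machine.

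The program can \emph{award} the game to a player. An award to the environment sets the control to $\mathsf{lose}$. After an award to the coordinator, each agent emits one letter of the coordinator's choice in every later sweep. When a prover fails a test, the game is awarded to the other player.

\emph{Initialization.} The coordinator writes base states $s_i$ and a based profile $\alpha_0$, and proves that $\hgt_s(\alpha_0)=m$. Such a choice exists: take a longest alternating chain, and pick the base states in its smallest member. Agent $i$ then emits a word that leads $D$ to $s_i$.

\emph{Rounds.} Each agent has one tape register for each state of $D$. A round clears the tape registers and counters, and runs the machine from the start. If the machine accepts, the game is awarded to the coordinator, and if it rejects, to the environment. Each access to a cell $j\in[m]$ performs the following steps for $k=1,\dots,j$.
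\begin{enumerate}
\item The player not favored by $\alpha_{k-1}$ writes a profile $\alpha_k$ and proves that it is a child of $\alpha_{k-1}$.
\item The other player may \emph{call} $\alpha_k$, which we describe as a call at depth $k$. Then each agent $i$ emits a nonempty closed walk at $s_i$ that visits exactly $\alpha_k(i)$, and a new round begins.
\end{enumerate}
If there is no call, the cell is the nonempty set of tape registers
\[
Z_j=\{(i,q): q\in\alpha_{j-1}(i)\setminus\alpha_j(i)\}.
\]
A read returns the first of these registers met in a sweep, and a write changes all of them. Only $\alpha_0$ and the last two profiles are stored, so an agent's memory does not depend on $n$.

If $\Theta$ is unsatisfiable at $n$, the coordinator loses. Otherwise, let $X$ be the coordinator if $n\in T$, and the environment if not. We show that $X$ wins.

\emph{The strategy.} If $X$ is the coordinator, it initializes correctly, and chooses an accepting $\alpha_0$ when $m=0$. Player $X$ passes its own tests and refutes all false claims. So we may assume that every claim that passes a test is true. Player $X$ follows a winning strategy in the machine.

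Player $X$ also keeps a table that assigns a child $\nxt(\alpha)$ to each based profile $\alpha$ of positive height. When $X$ must write a child of $\alpha$, it writes $\nxt(\alpha)$. When its opponent writes a child $\beta\ne\nxt(\alpha)$, it calls $\beta$ and sets $\nxt(\alpha):=\beta$. It makes no other calls or changes.

The table is constant during a round. So every completed access in the round follows the same chain $\alpha_0,\nxt(\alpha_0),\nxt^2(\alpha_0),\dots$. The sets $Z_j$ are therefore fixed and pairwise disjoint, and the round simulates the machine faithfully. In particular, the game is never awarded to the opponent of $X$.

\emph{Finitely many calls.} The game is eventually awarded to $X$. If $X$ is the environment, it has won. If $X$ is the coordinator, then $\alpha_0$ or one of its children is accepting. Each agent's run of $D$ is at its base state, so the coordinator wins by emitting closed walks for that profile forever.

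\emph{Infinitely many calls.} Every agent emits an infinite word. The profile $\gamma$ of these words is the componentwise union of the profiles called infinitely often. Let $k$ be the least depth at which infinitely many calls occur.

A profile at depth $j$ has height $m-j$, so its table entry changes only through calls at depth $j+1$. Consider the play after the last call at a depth less than $k$. From then on, the profiles at depths $0,\dots,k-1$ are fixed, because $X$ would call any deviation. Let $\alpha$ be the one at depth $k-1$. Every profile called from then on is below $\alpha$, so $\gamma\le\alpha$. There are two cases.

Suppose that $\alpha$ does not favor $X$. Then $X$ always writes the same child $\beta=\nxt(\alpha)$, which favors $X$. This child is called infinitely often, and every later call is of a profile at most $\beta$. Hence $\gamma=\beta$.

Suppose that $\alpha$ favors $X$. Then the calls at depth $k$ are made by $X$, and consecutive ones are of different children of $\alpha$. So two distinct children are called infinitely often, and both are at most $\gamma$. By Lemma~\ref{lem:child}, $\gamma$ has the verdict of $\alpha$.

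In both cases $\gamma$ favors $X$, so $X$ wins.
\end{proof}

\section{Classifying Specifications}

\subsection{Observable Presburger Goals}

\begin{lemma}\label{lem:gap}
For a Presburger goal, either $m(n)$ is bounded, or there are $a\ge0$ and $p\ge1$ such that $m(a+Jp)\ge J$ for all $J\ge1$. It is decidable which case holds.
\end{lemma}

\begin{proof}
We work with count vectors of loops, and write $|\mu|$ for the sum of the entries of $\mu$. Let $\mu\preceq\nu$ mean that $\mu,\nu$ are the counts of profiles $\alpha\le\beta$. A \emph{promotion} is a difference $e_Y-e_X$ of unit vectors, for loops $X\subsetneq Y$.

For non-negative vectors, $\mu\preceq\nu$ holds exactly when $\nu-\mu$ is a sum of promotions. One direction is immediate. For the other, take a shortest such sum. By transitivity of inclusion, no loop is both a source and a target in it. Since $\nu\ge0$, the vector $\mu$ has enough agents at every source to perform all the promotions. Note also that chains of count vectors lift to chains of profiles, by permuting agents.

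For each promotion $\delta$, let $A_\delta$ be the set of accepting $\mu$ for which $\mu+\delta$ is non-negative and rejecting. Decompose these sets by (F3), into $r$ linear sets in total. Consider the following condition, which is a Presburger sentence and hence decidable.
\begin{quote}
($*$) Some linear set of some $A_\delta$ contains $\mu,\mu'$ with $\mu+\delta\preceq\mu'$.
\end{quote}

Suppose that $m(n)\ge2r+2$ for some $n$. Read a longest alternating chain upward, and refine it to change one agent at a time. At least $r+1$ steps lead from an accepting profile to a rejecting one. Two of them have the same $\delta$ and start in the same linear set, so ($*$) holds.

Conversely, assume ($*$). Write $\mu=b+v$ and $\mu'=b+v'$, where $b$ is the base of the linear set. Then $|v|=|v'|$. This number $p$ is positive, since promotions increase the total size of the loops and so $\mu\ne\mu'$. For $0\le j\le J$, the vector
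\[
\mu_j=b+(J-j)v+jv'
\]
lies in the same linear set, and $|\mu_j|=|b|+Jp$. Moreover, $\mu_{j+1}-(\mu_j+\delta)=\mu'-(\mu+\delta)$ is a sum of promotions. Thus
\[
\mu_0\preceq\mu_0+\delta\preceq\mu_1\preceq\mu_1+\delta\preceq\dots\preceq\mu_J
\]
is an alternating chain, and $m(|b|+Jp)\ge J$.
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
For an observable Presburger goal, exactly one of the following holds, and it is decidable which.
\begin{enumerate}
\item[(A)] The alternation is bounded. For every fixed template and protocol, synthesis takes time polynomial in $n$.
\item[(B)] The alternation is unbounded. For every $c>0$, there are a template and a safety protocol for which realizability cannot be decided in time $O(2^{cn})$. There are also a template and a safety protocol for which realizability is \textsf{2-EXPTIME}-complete when $n$ is written in binary.
\end{enumerate}
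\end{theorem}

\begin{proof}
Case (A) is Theorem~\ref{thm:upper}. In case (B), take $a,p$ from Lemma~\ref{lem:gap}. Let $U$ be any set of positive integers $J$ decidable in time $2^{O(J)}$. Then $T=\{a+Jp:J\in U\}$ meets the hypothesis of Theorem~\ref{thm:lower}. The goal is satisfiable at these sizes, since their alternation is positive. So $T$ is the set of realizable sizes of some instance.

For the first claim, choose $U$ by the diagonalization of the time hierarchy theorem, so that it is not decidable in time $O(2^{cpJ})$.

For the second, padding gives a \textsf{2-EXPTIME}-complete binary language $L$ decidable in time $O(2^{2^{|w|}})$. Let $U$ consist of the numbers with binary notation $1w$, for $w\in L$. This proves hardness. Membership follows from the bound $2^{O(n\log n)}$.
\end{proof}

\begin{corollary}\label{cor:universal}
Let $G\subseteq K^\omega$ be $\omega$-regular. The observable goal $\forall i.G(i)$ falls in case (B) if, and only if, $D$ has loops $X\subset Y\subset Z$ with $X,Z$ accepting for $G$ and $Y$ rejecting. In that case $m(n)\ge2n$ for all $n$.
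\end{corollary}

\begin{proof}
Given such loops, start with all agents at $X$, and move one agent at a time to $Y$ and then to $Z$. The verdict changes $2n$ times. If there are no such loops, each agent is accepting on an interval of any chain. An intersection of intervals is an interval, so $m(n)\le2$.
\end{proof}

\subsection{Goals over Hidden Actions}

\begin{theorem}\label{thm:hidden}
Let $G\subseteq K^\omega$ be $\omega$-regular, and consider the goal $\forall i.G(i)$, where actions of $K$ may be private.
\begin{enumerate}
\item If $G$ is a recurrence property, synthesis takes time polynomial in $n$ for every fixed template and protocol.
\item Otherwise, every set of positive integers decidable in time $2^{O(n)}$ is the set of realizable sizes for some template with $K\subseteq\Gamma$ and some safety protocol. Hence the lower bounds of Theorem~\ref{thm:dichotomy}(B) hold.
\end{enumerate}
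\end{theorem}

\begin{proof}
(1) The views that satisfy the protocol, and whose projection on $K$ is infinite and in $G$, form a recurrence property $\chi'$. The specification says that no view is outside $\chi'$. By Lemma~\ref{lem:sound}, the accepting profiles of the observer are closed upward. So $\hat m(n)\le1$, and Theorem~\ref{thm:general} applies.

(2) By Landweber's theorem, the automaton for $G$ has an accepting loop $X$ inside a rejecting loop $Y$. Choose a word $u$ leading to a state of $X$, and nonempty closed walks $x,y$ at that state that visit exactly $X,Y$. An infinite sequence of blocks $x,y$, prefixed by $u$, is in $G$ exactly when finitely many blocks are $y$.

Take the observable goal $\forall i.(\Always\Eventually r_i\to\Always\Eventually g_i)$ over a fresh alphabet $\{o,r,g\}$. Its alternation is at least $2n$ by Corollary~\ref{cor:universal}. Theorem~\ref{thm:lower} gives a template and a safety protocol with the required realizable sizes.

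Extend this template with a mode, which is \emph{early}, \emph{armed} or \emph{late}. The agent starts early, and first performs $u$ privately. After each of its actions from $\{o,r,g\}$, it updates its mode. An early agent may become armed, and an armed agent becomes late if the action was $g$. It then privately performs $y$ if it is armed and the action was $r$, and $x$ otherwise.

Some choice of modes produces infinitely many blocks $y$ exactly when $r$ occurs infinitely often and $g$ finitely often. The extension preserves public traces and deadlocks, and cannot diverge. So the new instance, with goal $\forall i.G(i)$, has the same solutions as the old one.
\end{proof}

In the arbiter of~\cite{BNS}, mutual exclusion is a safety protocol. Starvation freedom and the requirement of infinitely many requests together form a recurrence property. Synthesis for that specification is therefore polynomial in $n$, and remains so for any fixed finite-state client, with or without hidden actions.

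\subsection{A Shared Hidden Device}

So far, agents have communicated only with the coordinator. We now add a fixed finite process, the \emph{device}, that performs handshakes with one agent at a time. It has no other actions and does not see agent indices. A handshake counts as a private action of the agent involved. The environment is still fully symmetric.

\begin{theorem}\label{thm:device}
With a device, the sets of realizable sizes of counting specifications are exactly the sets of positive integers decidable in time $2^{2^{O(n)}}$. Each such set arises from a safety protocol without a goal.
\end{theorem}

\begin{proof}
The flattened environment has $2^{O(n)}$ states. So do non-deterministic automata for the violating finite and infinite traces, which guess and check the class of every view. The construction of~\cite[Section 5]{BNS} reduces realizability to synchronous synthesis from a universal co-B\"uchi automaton. Its number of states is proportional to the size of the environment times the total size of these automata. Determinization to a parity automaton~\cite{Pit07} and (F1) give the upper bound.

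Now let $T$ be decidable in time $2^{2^{O(n)}}$. By (F2), there are a constant $B$ and a one-tape alternating machine that accepts a blank tape of $N=B^n$ cells, including end markers, exactly when $n\in T$. We may assume that every branch halts, that every configuration has two successors, and that halting configurations repeat.

The safety protocol enforces sweeps by rules (1) and (2) of Lemma~\ref{lem:sweep}. A selected agent performs one handshake, which updates its memory and the state of the device, and then performs $\mathsf{done}$. A tick now carries a configuration symbol and a bit. Its agent passes them to the device, receives a bit, and publishes that bit with $\mathsf{done}$. Rule (1) is extended to these exchanges.

Each agent holds a mark, and one digit of each of two base-$B$ counters. During a sweep, the device can increment a counter and detect overflow, taking the order of selection as the order of the digits. It increments the first counter in every sweep, and its overflows divide the symbols into configurations. After an existential configuration, the coordinator's bit selects the successor. After a universal one, the device selects the successor and publishes its choice. All other published bits are $0$.

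The device stops if one of the following checks fails. The next exchange then cannot be completed, which causes a deadlock or a violation of rule (1).
\begin{enumerate}
\item The first configuration is initial, the end markers are in place, and no rejecting state appears.
\item At most once, at a time of its choice, the device stores three adjacent symbols of a configuration and starts the second counter. When that counter overflows, the middle one of the last three symbols must agree with the stored symbols and the selected successor.
\item At most once, during a sweep of its choice, the device marks one agent as first and a later agent as second. No later sweep may select the second before the first.
\end{enumerate}

If $n\in T$, the coordinator keeps a fixed order and writes the configurations of a winning strategy. No check fails.

Conversely, take a solution. The choices in (2) and (3) have no public effect until a check fails. If the order changed between two sweeps, some pair of agents would be inverted, and a computation with the same public history would fail check (3). So the order is constant, and both counters overflow after exactly $N$ increments. By the same reasoning, checks (1) and (2) force the symbols to describe a run of the machine, for every sequence of universal choices. None of these runs rejects, so $n\in T$.
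\end{proof}

\section{Discussion and Related Work}

The results give a precise answer to the question of~\cite{BNS} for observable Presburger goals, and for universal goals over hidden actions. Modularity removes partial information when agents do not interact out of the coordinator's sight. Symmetry then gives polynomial time whenever the condition left on public actions has bounded alternation. Without either hypothesis, there are instances that no algorithm solves in polynomial time.

The results have limits. The degree of the polynomial depends on the template and the specification, and can be large. The lower bounds are worst cases over templates and protocols, so a particular instance with a hard goal may be easy. In case (B), the bounds differ by a factor $\log n$ in the exponent. For Presburger goals over hidden actions that are not universal, we give an upper bound but no classification.

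\subsubsection*{Symmetry Reduction}
Quotients by symmetry are a standard tool in model checking~\cite{ES96}. Emerson and Sistla~\cite{ES97} and Gyuris and Sistla~\cite{GS99} handle per-process fairness by tracking individual processes through the quotient. Sun et al.~\cite{Sun09} treat fairness under counter abstraction. Corollary~\ref{cor:universal} shows that, for strong fairness requirements, no synthesis algorithm can run in time polynomial in the quotient.

Markey and Vester~\cite{MV14} develop symmetry reduction for turn-based games whose symmetries preserve the labels of positions. Evangelidis and Parker~\cite{EP26} do so for concurrent stochastic games with invariant reachability and reward objectives. Our goals are invariant only when one permutation is applied to the whole play, which is why Lemma~\ref{lem:parity} is needed.

\subsubsection*{Synthesis for Many Agents}
Attie and Emerson~\cite{AE98} build systems of similar processes from solutions for pairs. Jacobs and Bloem~\cite{JB14} and Ehlers and Finkbeiner~\cite{EF17} synthesize the replicated process itself. Here the agents are given, and the coordinator may treat them differently. Sahin, Nilsson and Ozay~\cite{SNO} generate trajectories for identical robots from counting temporal logics by integer programming. In population control~\cite{BDGGG,GMT}, one action is broadcast to all agents, and the question is whether all population sizes can be controlled. We address agents individually and ask for the cost at a given size.

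\subsubsection*{Infinite Games}
Several ingredients of the proofs are classical. Lemma~\ref{lem:observer} applies the elimination of hidden actions of~\cite{BNS} to a single agent. Lemma~\ref{lem:parity} stacks breakpoint constructions~\cite{MH84} along Wagner's chains~\cite{Wag79}. Children are taken from Zielonka trees~\cite{Zie98}, whose maximal subsets also underlie the memory lower bounds of Dziembowski, Jurdzi\'nski and Walukiewicz~\cite{DJW}. The secret check of a tape position in Theorem~\ref{thm:device} follows Reif~\cite{Reif84}.

Closest to Example~2 is the reduction of Casares et al.~\cite{CPPST}, in which a Rabin condition forces a player to be consistent with a permutation. Their arena refers to the Rabin pairs by name, and their bound assumes the Exponential Time Hypothesis. In Theorem~\ref{thm:lower}, the rules are fully symmetric, the enforced consistency provides writable memory, and the construction applies to every observable goal.

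\end{document}
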